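# When Do Counterfactual Policies Share a Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconditional quantile effects when one Kolmogorov–Smirnov bound $c\in(0,1)$ on the policy selection bias holds for every policy in a collection. Observed outcomes are continuous, and policies only add individuals to treatment. A *common worst case* is a single distribution of the unobserved outcomes that is worst for every policy, at every outcome level above an arbitrarily low cutoff. We show that a finite collection has one in every population if and only if it is a *multitree*, a condition on how the policies overlap. The same condition characterizes when a maximin policy maker can never gain from a lottery over policies. For finite collections closed under unions and intersections, the largest fraction of every policy's worst-case bias that is always simultaneously attainable is exactly $c+(1-c)/k$, where $k$ is an index of overlap. For collections closed under these operations, finite or not, we also obtain sharp bounds and the exact quantile breakdown frontier.

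## 1 Introduction

In this paper we ask whether the policies on a policy maker's menu have the same worst case. Suppose a program may be extended to people who are currently untreated, and whose treated outcomes are therefore unobserved. Martínez-Iriarte (2023) predicts the distribution of these outcomes by matching on covariates with those already treated. He calls the Kolmogorov–Smirnov (KS) error of this prediction the *policy selection bias* and assumes that it is at most $c$. This delivers sharp bounds on the effect of a given extension on the quantiles of the outcome. It also delivers a *quantile breakdown frontier*, which reports how much bias a conclusion can tolerate.

Those bounds treat one policy at a time, but policies come in collections and they overlap. A worker who would be unionized under two different policies has only one union wage. If the same $c$ is maintained across the collection, the restriction on one policy carries information about the others. Moreover, the wages that make one policy look as bad as possible may rule out the worst case of another. A table of worst cases, one row per policy, may then describe no possible population.

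Our main result, Theorem 2, says which finite collections are free of this problem in every population. Two conditions are necessary and sufficient. First, among the policies that treat a given individual there must be a smallest one. Second, any two of these smallest policies that lie inside a common policy must be nested or disjoint. We call such a collection a multitree. Gradual expansions qualify, and so does a pilot followed by a choice between alternative extensions. Eligibility rules with two adjustable cutoffs do not. The answer is the same for every $c\in(0,1)$.

Theorem 3 measures the size of the failure. For a finite collection closed under unions and intersections, one distribution can always give every policy the fraction $c+(1-c)/k$ of its worst-case bias, and no larger fraction can be guaranteed. Here $k$ is the largest number of mutually non-nested smallest policies that share an individual. Multitrees have $k=1$. For a fine grid of two cutoffs the fraction approaches $c$.

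We also compute the bounds for collections closed under unions and intersections (Theorem 1), and from them the exact breakdown frontier (Theorem 4). The frontier is never below the single-policy frontier, and we characterize when the two agree. Any gain comes from maintaining the KS bound on the whole collection, which is a stronger assumption than maintaining it on one policy.

**Related Literature** Effects on unconditional quantiles are studied by Firpo, Fortin and Lemieux (2009) and Rothe (2012), and breakdown frontiers by Masten and Poirier (2020). The closest work is Martínez-Iriarte (2023). His analysis of the marginal effect imposes the KS bound on all small expansions, but his sharpness argument constructs a separate distribution for each of them. Kline and Santos (2013) impose a KS bound conditional on covariates in a missing data problem. The single-policy and conditional models are the two extreme cases of Theorem 1.

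Joint attainability of bounds has received recent attention in other models. Wang (2026) constructs simultaneously attainable CDF envelopes for transported quantile effects. Park, Lu and Yang (2026) use jointly attainable bounds to learn maximin policies. Qi and Xiong (2026) characterize, for binary outcomes, the multi-environment designs in which bounds on two potential-outcome means can be combined. Our question concerns how the policies overlap, and it involves all policies and outcome levels at once. It is in the spirit of the least favorable distributions of Huber and Strassen (1973). The value of diversifying under ambiguity is the subject of Manski (2009).

Several of our tools are classical. The isotonic regression in Theorem 1 is the projection of Brunk (1965); see Arnold and Ziegel (2024) for its distributional version. Gui, Barber and Ma (2024) obtain an isotonic projection in a different robustness problem, where a density ratio is assumed monotone. The proof of Theorem 1 combines the greedy construction of Edmonds (1970) and Shapley (1971) with a supermodularity argument as in Topkis (1978). The recursion behind Theorem 2 extends that of Lindley (1952), and is related to the polyhedra with a least element of Cottle and Veinott (1972). The word multitree comes from Furnas and Zacks (1994).

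**Notation** We write $F_Y$ for the CDF of $Y$, $F^{-1}(\tau)=\inf\{y:F(y)\ge\tau\}$, and $a^+=\max\{a,0\}$. If $z_i$ are numbers attached to disjoint sets $C_i$, and $B$ is a union of some of these sets, then $z(B)=\sum_{C_i\subseteq B}z_i$. All proofs are in the appendices.

## 2 Collections of Policies and Unconditional Effects

Let $Y(0)$ and $Y(1)$ be potential outcomes and $D$ the treatment status, with $0<\Pr(D=1)<1$. We observe $Y=Y(D)$, $D$ and covariates $X$. Let $W\in\Omega$ be the information used to select among the untreated. It contains $X$, and may also contain $Y$ or a random draw. Write $\mu(B)=\Pr(D=0,W\in B)$.

A *policy* is a measurable set $S\subseteq\Omega$. It assigns treatment according to $D_S=D+(1-D)1\{W\in S\}$, and so raises the treated proportion by $\delta_S=\mu(S)$. Its outcome is $Y_S=Y(D_S)$ and its *global effect* is
$$G_{\tau,S}=F_{Y_S}^{-1}(\tau)-F_Y^{-1}(\tau).$$
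A collection of policies $\mathcal D$ always includes the status quo $\emptyset$. We call $\mathcal D$ a *lattice* if it is closed under finite unions and intersections.

**Assumption 1 (Regularity).** $F_Y$ is continuous. Each $F_{Y|D=1,X=x}$ is continuous and strictly increasing on $\mathbb R$. The law of $X$ given $D=0$ is absolutely continuous with respect to its law given $D=1$.

The *matched distribution* is $K(w,y)=F_{Y|D=1,X=x}(y)$, where $x$ is the covariate part of $w$. A *completion* is a conditional CDF $\ell(w,y)$ for $Y(1)$ given $D=0$ and $W=w$. The data place no restriction on it, and we impose no smoothness on it. Define
$$R_B(y)=\int_BK(w,y)\,d\mu(w),\qquad H_B(y)=\int_B\ell(w,y)\,d\mu(w),$$
and $N_S(y)=\Pr(Y\le y,\,D_S=D)$. Then $F_{Y_S}=N_S+H_S$. The functions $N_S$ and $R_S$ are identified, and $N_S$ is continuous and strictly increasing.

**Assumption 2 (KS-distance on a collection).** For a given $c\in[0,1]$,
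$$\sup_{y\in\mathbb R}|H_S(y)-R_S(y)|\le c\,\mu(S)\qquad\text{for every }S\in\mathcal D.$$

When $\mathcal D=\{\emptyset,S\}$, this is the KS assumption of Martínez-Iriarte (2023). We call a completion *admissible* if it satisfies Assumption 2. The completion $\ell=K$ is always admissible. Let $\overline H_S(y)$ and $\underline H_S(y)$ be the supremum and infimum of $H_S(y)$ over admissible completions. A high CDF means low outcomes, so $\overline H_S$ is the worst case for $S$.

**Definition 1 (Common Worst Case).** A subcollection $\mathcal C\subseteq\mathcal D$ has a common worst case if, for every $y_0\in\mathbb R$, some admissible completion satisfies $H_S(y)=\overline H_S(y)$ for all $S\in\mathcal C$ and all $y\ge y_0$.

The cutoff $y_0$ is needed because $\overline H_S$ need not vanish at $-\infty$.

If $T\subseteq S$ are both policies, then every admissible completion satisfies
$$H_S(y)\le R_T(y)+c\mu(T)+\mu(S\setminus T).\tag{1}$$
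For lattices these inequalities contain all the available information. To state the result, let $\mathcal M_S$ be the set of functions $h$ on $S$ that take finitely many values and satisfy $\{h\le t\}\in\mathcal D$ for all $t$. For a lattice, this is a convex cone. The *isotonic regression* $K_S^*(\cdot,y)$ is the projection of $K(\cdot,y)$ on the closure of $\mathcal M_S$ in $L^2(S,\mu)$.

**Theorem 1 (Bounds on the Global Effect).** *Let Assumption 1 hold, let $c\in[0,1]$, and let $\mathcal D$ be a lattice, possibly infinite. Let $S\in\mathcal D$, and let $T$ range over the policies contained in $S$.*

*(i) For every $y$,*
$$\overline H_S(y)=\inf_T\{R_T(y)+c\mu(T)+\mu(S\setminus T)\}=\int_S\min\{1,K_S^*(w,y)+c\}\,d\mu(w),\tag{2}$$
*and $\underline H_S(y)=\sup_T\{R_T(y)-c\mu(T)\}$.*

*(ii) Every nested subcollection of $\mathcal D$ has a common worst case.*

*(iii) For $\tau\in(\delta_S,1-\delta_S)$, the identified set for $G_{\tau,S}$ is*
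$$\Big[(N_S+\overline H_S)^{-1}(\tau)-F_Y^{-1}(\tau),\ \ (N_S+\underline H_S)^{-1}(\tau)-F_Y^{-1}(\tau)\Big].$$

**Remark 1.** If $\mathcal D=\{\emptyset,S\}$, then $K_S^*$ is the average of $K$ over $S$, and we recover the bounds in Theorem 1 of Martínez-Iriarte (2023). If $\mathcal D$ consists of all sets defined by $X$, then $K_S^*=K$, and the bound is computed covariate by covariate as in Kline and Santos (2013).

**Example 1 (Gradual expansion).** Let the sets $S_s$ increase with $s$, with $S_0=\emptyset$ and $\mu(S_s)=s$. For instance, the policy maker may admit the lowest earners first. This is a lattice, and
$$\overline H_{S_\delta}(y)=\inf_{0\le s\le\delta}\{R_{S_s}(y)+cs+\delta-s\}.$$
The single-policy bound uses only $s=0$ and $s=\delta$. By part (ii), the entire expansion has a common worst case.

## 3 A Common Worst Case

In this section $\mathcal D$ is finite and contains a nonempty policy, but it need not be a lattice. Group together the points of $\Omega$ that are treated by exactly the same policies, and discard those treated by none. This gives *cells* $C_1,\dots,C_n$. We write $\mu_i=\mu(C_i)$ and $R_i=R_{C_i}$.

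Let $P_i$ be the intersection of all policies that contain $C_i$. We write $i\preceq j$ if $C_i\subseteq P_j$, or equivalently $P_i\subseteq P_j$. This is a partial order. It says that cell $j$ is never treated unless cell $i$ is.

**Definition 2 (Overlap Index and Multitrees).** The collection $\mathcal D$ is *anchored* if every $P_i$ is a policy. Its *overlap index* $k$ is then the largest number of sets $P_j$, none contained in another, that have a cell in common and lie inside a common policy. A *multitree* is an anchored collection with $k=1$.

In a multitree, any two sets $P_j$ inside one policy are nested or disjoint. Every finite lattice is anchored.

**Example 2 (Pilot and extensions).** Let $A$, $B$ and $C$ be disjoint groups, and omit $\emptyset$ from the following lists.

- $\{A,\,A\cup B,\,A\cup C\}$ is a multitree.
- Adding $A\cup B\cup C$ gives $k=2$, so it is no longer a multitree.
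- Adding $B$ and $C$ as well makes it a multitree again.
- $\{A\cup B,\,A\cup C\}$ is not anchored.

**Example 3 (Two cutoffs).** Let $(Z_1,Z_2)$ take all values in $\{1,\dots,m\}^2$, and consider the policies $\{Z_1\le a,\,Z_2\le b\}$. This collection is anchored with $k=m$. The same is true of the lattice obtained by adding all unions.

### 3.1 The characterization

Definition 2 depends only on which cells belong to which policies. We hold this pattern fixed. A *population* is any distribution of the observables that satisfies Assumption 1, with policies formed from cells in that pattern.

Given a utility function $u$ and real costs $\kappa_S$, the payoff of policy $S$ under the completion $\ell$ is $\Pi_S(\ell)=E_\ell[u(Y_S)]-\kappa_S$. Infima over $\ell$ are taken over admissible completions.

**Theorem 2 (Existence of a Common Worst Case).** *Let $\mathcal D$ be finite and fix $c\in(0,1)$. The following are equivalent.*

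*(i) $\mathcal D$ is a multitree.*

*(ii) In every population, $\mathcal D$ has a common worst case.*

*(iii) In every population, for every bounded nondecreasing $u$, all costs, and every probability vector $\pi$ on $\mathcal D$,*
$$\inf_\ell\sum_{S\in\mathcal D}\pi_S\Pi_S(\ell)\le\max_{S\in\mathcal D}\inf_\ell\Pi_S(\ell).$$

*When these hold, every policy is a disjoint union of sets $P_j$, and $\overline H$ is additive over that union. Moreover,*
$$\overline H_{P_i}=\min\Big\{R_{P_i}+c\mu(P_i),\ \ \mu_i+\sum_{j\in\mathrm{ch}(i)}\overline H_{P_j}\Big\},\tag{3}$$
*where $\mathrm{ch}(i)$ is the set of maximal elements of $\{j:j\prec i\}$.*

**Remark 2.** Each cell brings an allowance $c\mu_i$ for bias. A cell whose matched CDF is close to one cannot use all of it, and the remainder becomes available to cells that are treated only together with it. In a multitree, two extensions of the same pilot can both use the pilot's remainder, because no policy contains both. If some policy does contain both, they compete for it.

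**Remark 3.** For a multitree, a common worst case with $y_0$ low enough attains the lower bounds on any finite list of effects $G_{\tau,S}$ with $\tau\in(\delta_S,1-\delta_S)$. Hence "at least one of these policies meets its target" is guaranteed only if some particular policy is guaranteed to meet its target. Section 5 shows that this can fail for other collections.

### 3.2 How large is the failure?

Let $\rho(\mathcal D,c)$ be the supremum of the numbers $\rho\in[0,1]$ with the following property. In every population and for every $y_0$, some admissible completion satisfies
$$H_S(y)-R_S(y)\ge\rho\,\big(\overline H_S(y)-R_S(y)\big)\tag{4}$$
for all $S\in\mathcal D$ and $y\ge y_0$.

**Theorem 3 (Simultaneously Attainable Bias).** *Let $\mathcal D$ be finite and $c\in(0,1)$.*

*(i) $\rho(\mathcal D,c)\ge c$.*

*(ii) If $\mathcal D$ is anchored with overlap index $k$, then $\rho(\mathcal D,c)\le c+(1-c)/k$.*

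*(iii) If $\mathcal D$ is a lattice with overlap index $k$, then*
$$\rho(\mathcal D,c)=c+\frac{1-c}{k}.$$

**Remark 4.** The completion used for part (i) raises each cell's CDF by $c$, capped at one, and ignores how the policies overlap. In Example 3 its guarantee is asymptotically the best possible as $m\to\infty$. For the lattice in that example with $m=10$ and $c=0.2$, the exact fraction is $0.28$.

## 4 Quantile Breakdown Frontier

Fix a policy $S$ with $\delta=\mu(S)>0$, a level $\tau\in(\delta,1-\delta)$, and the conclusion $G_{\tau,S}\ge g$. Put $q=F_Y^{-1}(\tau)+g$ and
$$c_\tau=\frac{\tau-N_S(q)-R_S(q)}{\delta},\qquad b(B)=\mu(B)-R_B(q),\qquad \beta=\frac{b(S)}{\delta}.$$
The number $c_\tau$ is the frontier of Martínez-Iriarte (2023). We say that the conclusion is *guaranteed* at $c$ if it holds under every admissible completion.

**Theorem 4 (Exact Frontier).** *Let Assumption 1 hold, and let $\mathcal D$ be a lattice containing $S$. If $c_\tau<0$, the conclusion is guaranteed at no $c\in[0,1]$. If $c_\tau\ge\beta$, it is guaranteed at every $c\in[0,1]$. If $0\le c_\tau<\beta$, it is guaranteed exactly when $c\le c_\tau^*$, where*
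$$c_\tau^*=\sup_{T\in\mathcal D,\ T\subseteq S,\ \mu(T)>0}\frac{\delta c_\tau-b(S\setminus T)}{\mu(T)}.\tag{5}$$
*In this last case $c_\tau\le c_\tau^*\le c_\tau/\beta$. Further, $c_\tau^*=c_\tau$ if and only if $b(S\setminus T)\ge c_\tau\,\mu(S\setminus T)$ for every policy $T\subseteq S$.*

**Remark 5.** The case $c_\tau\ge\beta$ is the one singled out in Lemma 1(iv) of Martínez-Iriarte (2023). His application unionizes the lowest earners first. Suppose that, along such an expansion, the average of $K(\cdot,q)$ among those admitted at stage $s$ is nonincreasing in $s$. Then $b(S\setminus T)\ge\beta\mu(S\setminus T)$ for all $T$, so his frontier remains exact when the KS bound is imposed on the whole expansion.

## 5 Numerical illustration: Which expansion works?

Take three untreated groups $A$, $B$ and $C$, each of mass $0.05$. The conclusion of interest is that the median does not fall, so $g=0$ and $q$ is the current median. In each group, 90% of current outcomes are at most $q$. The matched CDF at $q$ is $0.9$ in $A$ and $0.1$ in $B$ and $C$. For the policy $A\cup B$ we obtain $c_\tau=0.9-0.5=0.4$ and $\beta=0.5$.

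First consider the order of expansion. If $\mathcal D=\{\emptyset,A,A\cup B\}$, then (5) gives $c^*_\tau=\max\{0.4,-0.1\}=0.4$. If $\mathcal D=\{\emptyset,B,A\cup B\}$, it gives $c_\tau^*=\max\{0.4,0.7\}=0.7$. In the second case most of the room for bias lies in $B$, and Assumption 2 restricts $B$ directly.

Now let $\mathcal D=\{\emptyset,\,A,\,A\cup B,\,A\cup C,\,A\cup B\cup C\}$, which has $k=2$. Each of $A\cup B$ and $A\cup C$ has frontier $0.4$. Let $z_A,z_B,z_C$ be the biases of the three group CDFs at $q$. For both policies to lower the median we need
$$z_A+z_B>0.8\qquad\text{and}\qquad z_A+z_C>0.8.$$
Since $z_A\le0.1$, this requires $z_A+z_B+z_C>1.5$, and hence $c>0.5$. Thus for $c\in(0.4,0.5]$ at least one of the two expansions keeps the median from falling, although neither is guaranteed to do so.

## 6 Conclusion

When a KS bound on the policy selection bias is maintained for a whole collection, the way the policies overlap determines whether their worst cases are always compatible. Among finite collections, this happens exactly for multitrees. For finite lattices the shortfall is determined by one integer, the overlap index. Our results concern identification. We leave open inference on (5), and the exact value of $\rho(\mathcal D,c)$ for collections that are neither lattices nor multitrees.

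## Appendices

### A Auxiliary Results

The first lemma builds completions cell by cell.

**Lemma 1.** *Let $\mathcal D$ be finite. Let $L_1,\dots,L_n$ be continuous nondecreasing functions on $\mathbb R$ such that $R_i\le L_i\le\mu_i$ for all $i$, and $L(T)\le R_T+c\mu(T)$ for all $T\in\mathcal D$. Then, for every $y_0$, there is an admissible completion with $H_{C_i}=R_i$ below $y_0$, with $H_{C_i}=L_i$ on $[y_0,\infty)$, and with $\ell=K$ outside the cells.*

*Proof.* On a cell of positive mass, set $\ell(w,y)=R_i(y)/\mu_i$ for $y<y_0$ and $\ell(w,y)=L_i(y)/\mu_i$ for $y\ge y_0$. Elsewhere set $\ell=K$. This defines a CDF for each $w$, and $0\le H_T-R_T\le c\mu(T)$ for every policy $T$. ∎

The second lemma reduces the construction of counterexamples to finite arrays. Fix a finite $\mathcal D$ and $c\in(0,1)$. A *test* consists of vectors $0\le r^1\le r^2\le r^3\le\mu$ in $\mathbb R^n$. Zero masses are allowed, and the masses are not normalized. An array $h=(h^1,h^2,h^3)$ is *feasible* if
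$$0\le h^1\le h^2\le h^3\le\mu\qquad\text{and}\qquad|h^t(S)-r^t(S)|\le c\mu(S)\ \text{ for all }S\in\mathcal D\text{ and all }t.$$
The test *supports* $\rho$ if some feasible $h$ satisfies
$$h^t(S)-r^t(S)\ge\rho\,\big(\tilde h^t(S)-r^t(S)\big)\tag{A.1}$$
for all $S$, all $t$ and all feasible $\tilde h$.

**Lemma 2.** *Suppose some test does not support $\rho\in(0,1]$. Then there are a population, with all cells of positive mass, and levels $y_1<y_2<y_3$ with two properties. The arrays $(H_{C_i}(y_t))_{i,t}$ generated by admissible completions form a compact set. No admissible completion satisfies (4) for all $S$ at all three levels.*

*Proof.* We first show that the set of tests supporting $\rho$ is closed. Let tests $(\mu^{(\nu)},r^{(\nu)})$ support $\rho$ through arrays $h^{(\nu)}$, and let them converge to $(\mu,r)$. Along a subsequence, $h^{(\nu)}$ converges to an array $h$ that is feasible for the limit.

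Take any $\tilde h$ feasible for the limit, and $\eta\in(0,1)$. At each of the three levels define
$$\tilde h_i^{(\nu)}=(1-\eta)\frac{\mu_i^{(\nu)}}{\mu_i}\tilde h_i+\eta\,r_i^{(\nu)}\ \text{ if }\mu_i>0,\qquad\tilde h_i^{(\nu)}=r_i^{(\nu)}\ \text{ if }\mu_i=0.$$
These arrays are nondecreasing in $t$, lie between $0$ and $\mu^{(\nu)}$, and converge to $(1-\eta)\tilde h+\eta r$. If $\mu(S)=0$, their bias on $S$ is zero. If $\mu(S)>0$, their absolute bias on $S$ converges to at most $(1-\eta)c\mu(S)$. So they are feasible for large $\nu$. Apply (A.1) to them, let $\nu\to\infty$, and then let $\eta\to0$. This shows that $h$ satisfies (A.1).

Consequently some test with $0<r^1<r^2<r^3<\mu$ in every coordinate does not support $\rho$. Rescale it so that $\sum_i\mu_i=1/2$. For any array, including $r$, put $h^0=0$ and $h^4=\mu$, and extend $t\mapsto h^t$ to $[0,4]$ by linear interpolation. Let $\sigma:\mathbb R\to(0,4)$ be an increasing homeomorphism, and let $y_t=\sigma^{-1}(t)$.

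Take $W=X$ to be the cell index, with the same law in both treatment groups, and with $\Pr(D=0,X=i)=\mu_i$. Set $F_{Y|D=1,X=i}(y)=r_i^{\sigma(y)}/\mu_i$, and let the untreated outcomes be standard normal. Assumption 1 holds.

Every admissible completion gives a feasible array at $y_1,y_2,y_3$. Conversely, a feasible $h$ gives the completion $\ell(i,y)=h_i^{\sigma(y)}/\mu_i$, which is admissible by convexity of the constraints. The arrays generated by admissible completions are therefore exactly the feasible arrays. Both claims follow. ∎

### B Proofs

**Proof of Theorem 1.** Denote the infimum in (2) by $V_S(y)$. By (1), $\overline H_S\le V_S$. The increments of each $R_T$ are bounded by those of $R_\Omega$. Hence $V_S$ and $\sup_T\{R_T-c\mu(T)\}$ are continuous and nondecreasing. Fix a nested $\mathcal C\subseteq\mathcal D$ and $y_0\in\mathbb R$.

*Step 1: finite lattices.* Suppose $\mathcal D$ is finite. Extend $\mathcal C$ to a maximal chain $\emptyset=S_0\subset\dots\subset S_n$ in $\mathcal D$, and put $C_i=S_i\setminus S_{i-1}$. For any policy $T$, the policy $S_{i-1}\cup(T\cap S_i)$ equals $S_{i-1}$ or $S_i$, by maximality. So every policy is a union of sets $C_i$, and these sets are the cells. Define
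$$v_y(B)=(1-c)\mu(B)-R_B(y),\qquad\Phi_y(S)=\max\{v_y(T):T\in\mathcal D,\ T\subseteq S\}.$$
Then $V_S(y)=\mu(S)-\Phi_y(S)$. For $y\le y'$ and $A,B\in\mathcal D$,
$$\Phi_y(A\cup B)+\Phi_{y'}(A\cap B)\ge\Phi_{y'}(A)+\Phi_y(B).\tag{A.2}$$
To see this, let $T$ attain $\Phi_{y'}(A)$ and let $T'$ attain $\Phi_y(B)$. Since $v_y$ is additive and $v_y\ge v_{y'}$,
$$v_y(T\cup T')+v_{y'}(T\cap T')=v_y(T')+v_y(T\setminus T')+v_{y'}(T\cap T')\ge v_y(T')+v_{y'}(T).$$

Let $\xi_i(y)=\Phi_y(S_i)-\Phi_y(S_{i-1})\ge0$ and $L_i=\mu_i-\xi_i$. These functions are continuous. We check the remaining conditions of Lemma 1.

1. Taking $A=S_i$ and $B=S_{i-1}$ in (A.2) shows that $\xi_i$ is nonincreasing.
2. Splitting a maximizer for $S_i$ into its parts in $S_{i-1}$ and $C_i$ gives $\xi_i(y)\le v_y(C_i)^+\le\mu_i-R_i(y)$.
3. If $C_i\subseteq T\in\mathcal D$, take $A=T\cap S_i$, $B=S_{i-1}$ and $y=y'$ in (A.2). This gives $\xi_i(y)\ge\Phi_y(T\cap S_i)-\Phi_y(T\cap S_{i-1})$. For the other cells the right side is zero. Summing gives $\xi(T)\ge\Phi_y(T)\ge v_y(T)$, that is, $L(T)\le R_T+c\mu(T)$.

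Finally, $L(S_i)=V_{S_i}$ by telescoping. Lemma 1 gives an admissible completion with $H_S=V_S$ on $[y_0,\infty)$ for all $S\in\mathcal C$.

*Step 2: infinite lattices.* The finite sublattices $\mathcal F\subseteq\mathcal D$ containing $\emptyset$ are directed by inclusion, and their union is $\mathcal D$. Let $\ell^{\mathcal F}$ be the completion from Step 1 for $\mathcal F$ and $\mathcal C\cap\mathcal F$.

The $[0,1]$-valued functions form a weakly compact subset of $L^2(\mu)$. By Tychonoff's theorem there is a subnet along which $\ell^{\mathcal F}(\cdot,r)$ converges weakly to some $\lambda_r$ for every rational $r$. The limits have the following properties.

- Almost everywhere, $\lambda_r$ is nondecreasing in $r$.
- $\int\lambda_r\,d\mu\ge R_\Omega(r)$, with equality for $r<y_0$.
- $R_T(r)\le\int_T\lambda_r\,d\mu\le R_T(r)+c\mu(T)$ for all $T\in\mathcal D$.
- $\int_S\lambda_r\,d\mu=V_S(r)$ for $S\in\mathcal C$ and $r\ge y_0$, because the minimum over $\mathcal F$ decreases to the infimum over $\mathcal D$.

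By the first two properties, $\ell(w,y)=\inf_{r>y}\lambda_r(w)$ is a CDF for almost every $w$. Letting $r\downarrow y$ in the last two shows that $\ell$ is admissible and attains $V_S$ on $[y_0,\infty)$ for all $S\in\mathcal C$. Taking $\mathcal C=\{S\}$ proves the first equality in (2), and (ii) follows.

Now apply this result to $-Y$. Assumption 2 is unchanged, because each $R_T$ is continuous. For any $y_1$, we obtain an admissible completion with $H_S(y-)=\sup_T\{R_T(y)-c\mu(T)\}$ for $y\le y_1$. By continuity, $H_S(y)$ has the same value for $y<y_1$. Every admissible completion satisfies $H_S\ge H_T\ge R_T-c\mu(T)$, so this proves the formula for $\underline H_S$.

*Step 3: the isotonic formula.* Fix $y$ and suppress it. All integrals are over $S$ unless indicated. The closure of $\mathcal M_S$ contains the constants and the indicators $1_{S\setminus T}$, and it is stable under composition with nondecreasing Lipschitz maps. It follows that $0\le K_S^*\le1$, since truncation cannot increase the distance to $K$, and that $\int K_S^*\,d\mu=R_S$. We claim that for every real $t$,
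$$\sup_T\int_{S\setminus T}(K-t)\,d\mu=\int(K_S^*-t)^+\,d\mu.\tag{A.3}$$
The projection satisfies $\int_{S\setminus T}(K-K_S^*)\,d\mu\le0$, which gives "$\le$".

For the reverse inequality, let $\phi(a)=\min\{1,(a-t)^+/\varepsilon\}$. Both maps $a\mapsto a\pm\varepsilon\phi(a)$ are nondecreasing and Lipschitz. Optimality of the projection therefore gives $\int(K-K_S^*)\phi(K_S^*)\,d\mu=0$, so
$$\int(K-t)\phi(K_S^*)\,d\mu=\int(K_S^*-t)\phi(K_S^*)\,d\mu.$$
The function $\phi(K_S^*)$ is an $L^2$ limit of $[0,1]$-valued members of $\mathcal M_S$. Each of these is a convex combination of indicators $1_{S\setminus T}$. So the left side is at most the supremum in (A.3). Letting $\varepsilon\downarrow0$ proves the claim.

With $t=1-c$, we get
$$V_S=R_S+c\mu(S)-\sup_T\int_{S\setminus T}(K+c-1)\,d\mu=\int\min\{1,K_S^*+c\}\,d\mu.$$

*Step 4: quantiles.* The functions $N_S+\overline H_S$ and $N_S+\underline H_S$ are continuous and strictly increasing. Their limits are at most $\delta_S$ at $-\infty$ and at least $1-\delta_S$ at $+\infty$. They therefore equal $\tau$ at finite points $\underline q\le\overline q$, and every admissible $\tau$-quantile lies between these points.

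Take the two completions of Step 2, with $y_0<\underline q$ and $y_1>\overline q$. For any $y\in[\underline q,\overline q]$, some mixture of them has $F_{Y_S}(y)=\tau$. The mixture is admissible. Its $\tau$-quantile is $y$, because $N_S$ is strictly increasing. ∎

**Proof of Theorem 2.**

*(i) implies (ii).* Every policy is the union of the sets $P_j$ that it contains. Since $k=1$, the maximal ones are disjoint. For the same reason, $P_i$ is the disjoint union of $C_i$ and the sets $P_j$ with $j\in\mathrm{ch}(i)$. Starting from the minimal cells, define
$$A_i=R_i+c\mu_i+\sum_{j\in\mathrm{ch}(i)}\zeta_j,\qquad L_i=\min\{\mu_i,A_i\},\qquad\zeta_i=(A_i-\mu_i)^+.$$
By induction, these functions are continuous and nondecreasing in $y$, and $R_i\le L_i\le\mu_i$. Since $L_i+\zeta_i=A_i$, induction also gives
$$L(P_i)=R_{P_i}+c\mu(P_i)-\zeta_i.$$
Summing over disjoint sets $P_j$ gives $L(T)\le R_T+c\mu(T)$ for every policy $T$, so Lemma 1 applies.

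Adding $\sum_{j\in\mathrm{ch}(i)}L(P_j)$ to both sides of the definition of $L_i$ shows that $L(P_i)$ solves the recursion (3). Any admissible completion satisfies
$$H_{P_i}\le R_{P_i}+c\mu(P_i)\qquad\text{and}\qquad H_{P_i}\le\mu_i+\sum_{j\in\mathrm{ch}(i)}H_{P_j}.$$
By induction $H_{P_i}\le L(P_i)$, and hence $H_S\le L(S)$ for every policy $S$. Thus $\overline H_S=L(S)$ for all $S$. This proves (ii) and the last assertions of the theorem.

*(ii) implies (iii).* Let $\ell^0$ be a common worst case with cutoff $y_0$. For each $S$, the variable $\max\{Y_S,y_0\}$ is stochastically smaller under $\ell^0$ than under any admissible $\ell$. Therefore
$$\Pi_S(\ell^0)\le\inf_\ell\Pi_S(\ell)+u(y_0)-u(-\infty).$$
Average with the weights $\pi_S$ and let $y_0\to-\infty$.

*(iii) implies (i).* Suppose $\mathcal D$ is not a multitree. We construct a test that does not support $\rho=1$. In each case we give positive mass only to a set $I$ of cells, and we identify each policy with its *trace*, the set of cells of $I$ that it contains. Let $e_i$ denote the unit vectors. Note that the array $\min\{\mu,r^t+c\mu\}$, with the minimum taken coordinatewise, is always feasible.

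*Case 1: $\mathcal D$ is anchored and $k\ge2$.* Take $P_{j_1},\dots,P_{j_k}$ as in Definition 2, with common cell $i$ and contained in a policy $S$. The cell $i$ differs from every $j_a$, since otherwise two of these sets would be nested. Let $I=\{i,j_1,\dots,j_k\}$. The trace of $P_{j_a}$ is $\{i,j_a\}$, and every trace that contains $j_a$ also contains $i$.

Set $\mu_i=(1-c)/c$, $\mu_{j_a}=1$, and $r^t=\mu_ie_i$ for all $t$. For each $a$, the array $\tilde h^t=r^t+e_{j_a}$ is feasible, because every trace containing $j_a$ has mass at least $1/c$.

Suppose $h$ satisfies (A.1), and let $z=h^1-r^1$. Then $z_i\le0$, and $z_i+z_{j_a}\ge\rho$ for every $a$. Hence
$$k\rho\le\sum_{a=1}^k(z_i+z_{j_a})\le z(S)\le c\mu(S)=1-c+ck.$$
This test supports no $\rho>c+(1-c)/k$. In particular, it does not support $\rho=1$.

In the two remaining cases, some $P_i$ is not a policy. Then every policy containing cell $i$ also contains a cell outside $P_i$. Let $J$ be a minimal set of cells outside $P_i$ that meets every policy containing $i$. We have $|J|\ge2$, since a single cell that belongs to all these policies lies in $P_i$.

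Let $I=\{i\}\cup J$. No trace equals $\{i\}$. By minimality, $\{i,j'\}$ is a trace for every $j'\in J$. Fix distinct $j,m\in J$. In each case we suppose that $h$ satisfies (A.1) with $\rho=1$, and reach a contradiction.

*Case 2: some nonempty trace $T$ is not of the form $\{i,j'\}$.* Give mass one to every cell of $I$. Set $r^1=0$ and $r^2=r^3=e_j$.

Comparison with $\min\{\mu,r^t+c\mu\}$ gives $h^1(S)=c\mu(S)$ for every trace $S$. Write $h_i^1=c+\theta$. Then $h^1_{j'}=c-\theta$ for every $j'\in J$, and the equation for $T$ becomes
$$\theta\,\big(1\{i\in T\}-|T\cap J|\big)=0.$$
The second factor is nonzero, so $\theta=0$.

Next, $h_i^2+h_m^2\le2c=h_i^1+h_m^1$. Since $h^2\ge h^1$, this forces $h_i^2=c$. Hence $h_i^2+h_j^2\le1+c$.

However, the array $\tilde h^1=0$, $\tilde h^2=\tilde h^3=e_j+\min\{1,2c\}e_i$ is feasible, because every trace containing $i$ has mass at least two. It has $\tilde h_i^2+\tilde h_j^2>1+c$, a contradiction.

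*Case 3: the nonempty traces are exactly the sets $\{i,j'\}$.* Let $M=2c/(1-c)$. Set $\mu_i=M$, $\mu_j=2$, and $\mu_{j'}=1$ for $j'\in J\setminus\{j\}$. The allowed bias is then $M$ on $\{i,j\}$, and $M-c$ on each of the other nonempty traces. Set
$$r^1=0,\qquad r^2=c\sum_{j'\in J\setminus\{j\}}e_{j'},\qquad r^3=r^2+2e_j.$$
The array $\tilde h^1=0$, $\tilde h^2=Me_i$, $\tilde h^3=Me_i+2e_j$ is feasible. We use $h^1\le h^2\le h^3$ twice.

- Comparison with $\min\{\mu,r^t+c\mu\}$ gives $h_i^1+h_j^1=M$, while feasibility gives $h_i^2+h_j^2\le M$. So $h_i^2=h_i^1$.
- Comparison with $\tilde h$ gives $h_i^2+h_m^2\ge M$, while feasibility gives $h_i^3+h_m^3\le M$. So $h_i^3=h_i^2$.

Feasibility on $\{i,m\}$ at the first level gives $h_i^1\le M-c$. Therefore
$$h_i^3+h_j^3\le M-c+2<\tilde h_i^3+\tilde h_j^3,$$
a contradiction.

In all three cases Lemma 2 applies with $\rho=1$. In the resulting population, take $u(y)=\sum_{t=1}^31\{y>y_t\}$ and $\kappa_S=\inf_\ell E_\ell[u(Y_S)]$. Then
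$$\Pi_S(\ell)=\sum_{t=1}^3\big(\overline H_S(y_t)-H_S(y_t)\big),$$
so every policy has worst-case payoff zero. The payoff of the uniform lottery is a continuous, strictly positive function on a compact set of arrays. Its infimum is positive, and (iii) fails. ∎

**Proof of Theorem 3.** Define the following functions of $y$:
$$b_i=\mu_i-R_i,\qquad a_i=\min\{b_i,c\mu_i\},\qquad\Delta_S=\overline H_S-R_S.$$
Since $a_i\ge cb_i$ and $\Delta_S\le b(S)$, we have
$$a(S)\ge c\,\Delta_S.\tag{A.4}$$
Lemma 1 with $L_i=R_i+a_i$ now gives (i). Part (ii) is trivial if $k=1$. For $k\ge2$ it follows from Case 1 above and Lemma 2.

It remains to prove the lower bound in (iii). Define the *surplus* $s_i=c\mu_i-a_i=(c\mu_i-b_i)^+$ and the *deficit* $d_i=b_i-a_i=(b_i-c\mu_i)^+$. Both are continuous in $y$. The surplus is nondecreasing and the deficit is nonincreasing.

Dilworth's (1950) theorem states that a finite partially ordered set with no more than $k$ pairwise incomparable elements can be partitioned into at most $k$ chains. In a lattice the union of all policies is a policy, so this applies to $\{j:j\succeq i\}$ for each $i$. Fix such a partition for each $i$, and open an account with balance $s_i/k$ for each of its chains.

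Visit the cells in a fixed order that extends $\preceq$. At cell $j$, go through the accounts whose chain contains $j$, in a fixed order. Each account pays as much as it can of the remaining deficit of $j$. Let $f_j$ be the total paid to $j$, let $\xi_j=d_j-f_j$ be the deficit left unpaid, and set
$$L_j=\mu_j-\xi_j=R_j+a_j+f_j.$$

*The construction is admissible.* A single payment replaces a balance $z$ and a remaining deficit $\xi$ by $(z-\xi)^+$ and $(\xi-z)^+$. The order of payments does not depend on $y$. By induction, all balances remain nondecreasing in $y$, all remaining deficits remain nonincreasing, and all are continuous. So $L_j$ is continuous and nondecreasing, and $R_j\le L_j\le\mu_j$.

Payments to a cell $j$ come from cells $i\preceq j$, and these belong to every policy that contains $j$. Hence $f(T)\le s(T)$ for every policy $T$. It follows that $L(T)-R_T\le a(T)+s(T)=c\mu(T)$, and Lemma 1 applies.

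*The construction attains the stated fraction.* Fix $y$ and a policy $S$. Let $T$ be the union of the sets $P_j$ over the cells $j$ of $S$ with $\xi_j>0$. It is a policy contained in $S$, and $f_j=d_j$ on $S\setminus T$.

For each cell $i$ of $T$, choose a cell $j\succeq i$ of $S$ with $\xi_j>0$. One of the accounts of $i$ has a chain containing $j$. That account is empty after the visit to $j$, since otherwise it would have paid more. The cells it paid are comparable to $j$ and were visited no later than $j$, so they lie in $P_j\subseteq T$. Summing over $i$ gives $f(T)\ge s(T)/k$.

By (1),
$$\Delta_S\le c\mu(T)+b(S\setminus T)=a(S)+s(T)+d(S\setminus T)\le a(S)+kf(S).$$
Combining this with (A.4),
$$L(S)-R_S=\Big(1-\frac1k\Big)a(S)+\frac{a(S)+kf(S)}{k}\ge\Big(c+\frac{1-c}{k}\Big)\Delta_S.\qquad∎$$

**Proof of Theorem 4.** By Theorem 1(iii), the conclusion is guaranteed at $c$ exactly when $N_S(q)+\overline H_S(q)\le\tau$. By (2), this is the inequality $\psi(c)\le c_\tau$, where
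$$\delta\psi(c)=\int_S\min\{c,1-K_S^*(w,q)\}\,d\mu(w)=\inf_T\{c\mu(T)+b(S\setminus T)\}.$$
The integral shows that $\psi$ is continuous and nondecreasing on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=\beta$. It also shows that $c\beta\le\psi(c)\le c$, and that $\psi$ is strictly increasing wherever it is below $\beta$. The first two claims follow. If $0\le c_\tau<\beta$, the conclusion is guaranteed exactly up to the unique root $c_\tau^*$ of $\psi(c)=c_\tau$, and $c_\tau\le c_\tau^*\le c_\tau/\beta<1$.

Let $\gamma_T$ be the ratio in (5). If $\gamma_T>c_\tau^*$, then
$$\delta\psi(c_\tau^*)\le c_\tau^*\mu(T)+b(S\setminus T)<\delta c_\tau,$$
which is impossible. Conversely, if $0\le c<c_\tau^*$, then some $T$ satisfies $c\mu(T)+b(S\setminus T)<\delta c_\tau$. This $T$ has positive mass, because $c_\tau<\beta$, and so $\gamma_T>c$. Together with $\gamma_S=c_\tau\ge0$, this proves (5).

Finally, $\gamma_T\le c_\tau$ is equivalent to $b(S\setminus T)\ge c_\tau\mu(S\setminus T)$. When $\mu(T)=0$, the latter inequality holds automatically. This proves the last claim. ∎
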